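\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Hs}{\mathscr H}
\newcommand{\Gs}{\mathscr G}
\newcommand{\D}{\mathcal D}
\newcommand{\Ca}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Learning from a single ergodic trajectory]{Learning conditional expectation operators\\ from a single ergodic trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be the transition operator of a stationary ergodic Markov chain with invariant distribution $\pi$, regarded as a map from a universal reproducing kernel Hilbert space to $L^2(\pi)$. We ask whether $P$ can be estimated from one trajectory when no mixing is assumed. For each fixed $\delta>0$, we give a data-driven Tikhonov parameter for which the usual kernel estimate has asymptotic Hilbert--Schmidt error at most $\delta$, almost surely and for every ergodic chain. On an uncountable state space, no estimator achieves $\delta=0$, even for deterministic dynamics. Knowledge of $\pi$ removes this obstruction. More precisely, let the density of $\pi$ with respect to a known nonatomic probability measure range over a rearrangement-invariant family of positive densities containing the constant one. Then a consistent estimator exists if and only if the family is uniformly bounded away from zero in measure. For Feller chains, where $P$ can be estimated, we show that the Perron--Frobenius operator $P^*$ in general cannot. On compact metric spaces it can be estimated as soon as the conditional mean embedding of the chain obeys a prescribed modulus of continuity, up to an unknown constant.
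\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a second countable locally compact Hausdorff space $E$, with Markov kernel $p$ and invariant distribution $\pi$. We observe $X_0,\dots,X_n$ and wish to estimate the \emph{transition operator}
\[
[Pf](x)=\Ex[f(X_1)\mid X_0=x].
\]
Deterministic dynamics $X_{t+1}=T(X_t)$ is included, and then $Pf=f\circ T$ is the Koopman operator. The adjoint $P^*$ on $L^2(\pi)$ is the \emph{Perron--Frobenius operator}. It is the transition operator of the time-reversed chain.

Mollenhauer and Koltai \cite{MK} proposed to restrict $P$ to a universal reproducing kernel Hilbert space (RKHS) $\Hs$. They showed that $P\colon\Hs\to L^2(\pi)$ is a norm limit of Hilbert--Schmidt operators on $\Hs$, without any regularity of $p$. They also identified it as the target of the Tikhonov estimate
\[
\widehat A_{n,\lambda}=(\widehat C_{XX}+\lambda)^{-1}\widehat C_{XY}.
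\]
For an ergodic chain, their analysis and Birkhoff's theorem give
\begin{equation}\label{eq:two}
\lim_{\lambda\to0}\,\lim_{n\to\infty}\norm{\widehat A_{n,\lambda}-P}_{\Hs\to L^2(\pi)}=0\qquad\text{almost surely.}
\end{equation}
An estimator has to choose $\lambda$ at a finite sample size. For this step \cite{MK} appeals to mixing assumptions, and it lists the dependence of convergence on the ergodic properties of the chain as an open problem.

\subsection*{Scope of this work}
We study whether the two limits in \eqref{eq:two} can be replaced by one under ergodicity alone. The data always suffice to choose $\lambda$ for a prescribed positive tolerance. They do not always suffice to drive the error to zero, whichever method is used. We then identify prior information, about $\pi$ or about $p$, which restores consistency. For rearrangement-invariant families of positive densities containing the constant density, our condition is necessary and sufficient. All consistency results are asymptotic, and we claim no rates.

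\begin{example}[Extended dynamic mode decomposition]
The convergence theory of extended dynamic mode decomposition (EDMD) for ergodic systems has the same form as \eqref{eq:two}. First the trajectory length tends to infinity, then the size of the dictionary \cite{KKS,KM}. Our negative results apply to every rule for coupling these limits, including cross-validation and learned dictionaries.
\end{example}

\subsection*{Structure of this paper}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:prelim} fixes the assumptions. We construct regularization rules in Section~\ref{sec:reg} and prove the lower bound in Section~\ref{sec:limits}. Section~\ref{sec:feller} treats Feller chains. An application to kernel EDMD and open questions follow in Sections~\ref{sec:edmd} and~\ref{sec:outlook}.

\section{Related work}\label{sec:related}

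For independent pairs, the Tikhonov estimate is universally consistent \cite{PM}. Guarantees along a trajectory usually quantify the dependence, through mixing coefficients \cite{Ko,MKSK}, uniform geometric ergodicity \cite{KVR} or a spectral gap \cite{KBVR}. Steinwart, Hush and Scovel \cite{SHS} need only a law of large numbers, but their regularization sequence depends on the unknown process; see also \cite{MTS}.

Nobel \cite{No} proved that no regression estimator is consistent for all stationary ergodic sequences of pairs. This does not decide our question, because for a Markov chain the regression noise is a martingale difference sequence. Hanneke \cite{Han} showed that no inductive rule learns under all input processes for which learning is possible, and that unlabelled test points remove the obstruction. His processes need not be stationary, nor orbits of the map being learned. Colbrook, Mezi\'c and Stepanenko \cite{CMS} prove that successive limits are needed to compute Koopman \emph{spectra}. Our obstruction already concerns the action of the operator on a single function.

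The closest work is that of Adams and Nobel \cite{AN}. They reconstruct a measure-preserving map from one orbit, provided that $1/M\le\dd\pi/\dd m\le M$ for a known measure $m$ and a known constant $M$. In \cite{NA} they allow additive noise that is independent of the inputs. Theorem~\ref{thm:iff} covers arbitrary Markov kernels and replaces their hypothesis by a necessary and sufficient one. It shows that their upper bound can be dropped, and that knowing only the existence of $M$ is not enough. Kulkarni, Posner and Sandilya \cite{KPS} estimate continuous regression functions under arbitrary sampling. Theorem~\ref{thm:feller}(a) is essentially their result, and we include it for comparison and later use.

We borrow several standard tools: the regret bound for online gradient descent \cite{CLW}, sequential prediction of ergodic processes \cite{GL}, the discrepancy principle, Lepski's comparison of estimates \cite{Le}, and the category arguments of Halmos \cite{Hal}.

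\section{Main results}\label{sec:main}

Throughout, $\Hs$ is the RKHS of a bounded continuous universal kernel (Assumptions~\ref{a:bounded} and~\ref{a:universal}), with feature map $\varphi$. We write
\[
F_p(x)=\int\varphi(y)\,p(x,\dd y)
\]
for the conditional mean embedding. The norms of $L^2(\mu)$ and $L^2(\mu;\Hs)$ are both denoted by $\norm\cdot_\mu$, and $\norm\cdot_{\rm HS}$ is the Hilbert--Schmidt norm from $\Hs$ to $L^2(\pi)$. All chains are stationary.

An \emph{estimator} assigns to each $f\in\Hs$ a function $\widehat P_nf$ on $E$, jointly measurable in $(X_0,\dots,X_n)$ and its argument. For a given chain, we call it
\begin{itemize}
\item \emph{strongly consistent} if it is linear and $\norm{\widehat P_n-P}_{\rm HS}\to0$ almost surely;
\item \emph{weakly consistent} if $\norm{\widehat P_nf-Pf}_\pi\to0$ in probability for each $f\in\Hs$.
\end{itemize}
The same terms apply to estimators of $P^*$.

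\begin{theorem}[Fixed tolerance]\label{thm:delta}
For every $\delta>0$ there is an explicit choice $\lambda_n=\lambda_n(\delta;X_0,\dots,X_n)$ such that, for every ergodic chain on $E$,
\[
\limsup_{n\to\infty}\norm{\widehat A_{n,\lambda_n}-P}_{\rm HS}\le\delta\qquad\text{almost surely.}
\]
Applied to the reversed data, the rule estimates $P^*$ with the same guarantee.
\end{theorem}

One would like to let $\delta$ tend to zero slowly. Whether this is possible depends on what is known about $\pi$. Let $m$ be a probability measure on $E$, and let $\D$ be a family of $m$-a.e.\ positive probability densities. Put
\[
a(\D)=\lim_{\varepsilon\to0}\,\sup_{\rho\in\D}m\{\rho<\varepsilon\}.
\]
We call $\D$ \emph{rearrangement invariant} if, with each $\rho$, it contains all functions having the same distribution under $m$. A chain \emph{belongs to $\D$} if $\pi=\rho m$ for some $\rho\in\D$. An \emph{automorphism} is an invertible measure-preserving map, viewed as a deterministic chain.

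\begin{theorem}[Characterization of consistency]\label{thm:iff}
Let $m$ be nonatomic, and let $\D$ be a rearrangement-invariant family of positive densities with $1\in\D$. The following are equivalent.
\begin{enumerate}[(i)]
\item $a(\D)=0$.
\item Some estimator is strongly consistent for all ergodic chains belonging to $\D$.
\item Some estimator is weakly consistent for all ergodic automorphisms belonging to $\D$.
\end{enumerate}
The implication from (i) to (ii) holds for every $m$ and every family of positive densities.
\end{theorem}

\begin{example}
The families $\{\rho\ge c\}$ and $\{\int|\log\rho|\,\dd m\le c\}$, with $c>0$, satisfy (i). The family $\{0<\operatorname{ess\,inf}\rho,\ \rho\le1+c\}$ has $a(\D)=c/(1+c)$, so it admits no consistent estimator for any $c>0$. Every uncountable $E$ carries a nonatomic $m$. On such a space, no estimator is weakly consistent for all ergodic automorphisms.
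\end{example}

Static information about $\pi$ is enough, even if $\pi$ is singular.

\begin{corollary}[Known equilibrium]\label{cor:known}
If $\pi$ is known, a data-driven choice of $\lambda$ makes $\widehat A_{n,\lambda}$ strongly consistent for every ergodic chain with invariant distribution $\pi$. Suppose instead that an iid sample from $\pi$ of size $N_n\to\infty$, independent of the trajectory, is available. Then one estimator satisfies $\norm{\widehat P_n-P}_{\rm HS}\to0$ in probability for all ergodic chains.
\end{corollary}

The next result describes how estimators fail. It also applies to estimators that are only known to work under strong mixing assumptions.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m$ be nonatomic and let $\D$ be a rearrangement-invariant family of positive densities with $a=a(\D)>0$. Suppose that $\widehat P_n$ is weakly consistent for at least one of the following classes:
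\begin{enumerate}
\item[(U)] the uniformly ergodic chains belonging to $\D$;
\item[(A)] the ergodic automorphisms belonging to $\D$.
\end{enumerate}
Let $\norm f_\Hs\le1$ and let $\widehat h_n$ be $\widehat P_nf$ truncated to $[-1,1]$. Then there is an ergodic automorphism $T$ of $(E,m)$ along whose trajectories
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\Ex\norm{\widehat h_n-f}_m^2\le(1-a)\norm{f\circ T-f}_m^2 .
\end{equation}
\end{theorem}

\begin{remark}
For the family of all positive densities, $a=1$. Along a subsequence the estimator then reports $Pf\approx f$, as if nothing moved. Thus exact consistency for rapidly mixing chains forces an error of full size on some ergodic system. The rule in Theorem~\ref{thm:delta} avoids this by accepting an error $\delta$ on every system.
\end{remark}

Finally, we replace information about $\pi$ by continuity of $p$. A chain is \emph{Feller} if $x\mapsto p(x,\cdot)$ is weakly continuous. A \emph{modulus} is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

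\begin{theorem}[Feller chains]\label{thm:feller}
\leavevmode
\begin{enumerate}[(a)]
\item Some estimator of $P$ is strongly consistent for all ergodic Feller chains.
\item If $E$ is uncountable, no estimator of $P^*$ is weakly consistent for all ergodic Feller chains.
\item Let $(E,d)$ be a compact metric space and $\omega$ a modulus. Some estimator of $P^*$ is strongly consistent for every ergodic chain that satisfies
\begin{equation}\label{eq:modulus}
\norm{F_p(x)-F_p(x')}_\Hs\le c\,\omega(d(x,x')),\qquad x\ne x',
\end{equation}
with a finite constant $c$, which may depend on the chain.
\end{enumerate}
\end{theorem}

\begin{remark}
Take a H\"older continuous kernel and $\omega(r)=1/\log(e+1/r)$. Part (c) then gives one estimator that recovers the Perron--Frobenius operator of every H\"older map of $E$, with respect to any of its ergodic measures. No regularity of the reversed chain is assumed.
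\end{remark}

\section{Preliminaries and assumptions}\label{sec:prelim}

The space $E$ is Polish, and we fix a compatible metric. Let $k$ be the kernel of $\Hs$.

\begin{assump}[Boundedness]\label{a:bounded}
The kernel $k$ is continuous and $k(x,x)\le1$ on $E$.
\end{assump}

\begin{assump}[Universality]\label{a:universal}
The space $\Hs$ is dense in $L^2(\mu)$ for every probability measure $\mu$ on $E$.
\end{assump}

Gaussian and Laplacian kernels satisfy both. The space $\Hs$ is separable, and $\norm{\varphi(x)}_\Hs\le1$ and $\norm{F_p(x)}_\Hs\le1$ for all $x$. We write $\Pi$ for the metric projection onto the closed unit ball of $\Hs$. If $E$ is compact, $\Hs$ is dense in $C(E)$. Indeed, if a signed measure $\mu$ annihilates $\Hs$, then $\dd\mu/\dd|\mu|$ is orthogonal to $\Hs$ in $L^2(|\mu|)$, so $\mu=0$.

\subsection{Operators and vector-valued functions}
A function $F\in L^2(\pi;\Hs)$ defines the operator $P_Ff=\ip f{F(\cdot)}_\Hs$, and $F_p$ defines $P$. Parseval's identity gives
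\[
\norm{P_F-P}_{\Hs\to L^2(\pi)}\le\norm{P_F-P}_{\rm HS}=\norm{F-F_p}_\pi .
\]
It therefore suffices to estimate $F_p$. Let $\Gs$ be the vector-valued RKHS with kernel $k\,\mathrm{Id}_\Hs$. It consists of the functions $A^*\varphi(\cdot)$ with $A$ Hilbert--Schmidt on $\Hs$, and it is dense in $L^2(\pi;\Hs)$ \cite{MK}.

\subsection{Tikhonov regularization}
With the convention $(u\otimes v)f=\ip fv u$, put
\[
\widehat C_{XX}=\frac1n\sum_{t=0}^{n-1}\varphi(X_t)\otimes\varphi(X_t),\qquad
\widehat C_{XY}=\frac1n\sum_{t=0}^{n-1}\varphi(X_t)\otimes\varphi(X_{t+1}),
\]
and $\widehat F_{n,\lambda}=\widehat A_{n,\lambda}^*\varphi(\cdot)$. The population version $F_\lambda$ minimizes $\norm{F-F_p}_\pi^2+\lambda\norm F_\Gs^2$ over $\Gs$ \cite[Section 7]{MK}. For an ergodic chain, both empirical operators converge almost surely in Hilbert--Schmidt norm, by the vector-valued Birkhoff theorem \cite{Kr}. Together with the density of $\Gs$, this yields
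\begin{equation}\label{eq:fixed}
\lim_{n\to\infty}\sup_{x}\norm{\widehat F_{n,\lambda}(x)-F_\lambda(x)}_\Hs=0\ \text{ a.s.},\qquad
\lim_{\lambda\to0}\norm{F_\lambda-F_p}_\pi=0 .
\end{equation}

\subsection{Facts from ergodic theory}
We use the following classical results.
\begin{enumerate}[(E1)]
\item Any two nonatomic standard Borel probability spaces are isomorphic \cite[Theorem 17.41]{Ke}. Applying this cell by cell, the isomorphism can be chosen to match two finite partitions whose cells have equal positive masses.
\item The automorphisms of $\{0,1\}^{\mathbb N}$ with the uniform measure form a Polish group under convergence in measure. The ergodic ones form a dense $G_\delta$ set. Every nonempty open set contains, for arbitrarily large $L$, a map that permutes the $2^L$ prefixes of length $L$ in a single cycle and keeps the other digits \cite{Hal}.
\item Hopf's maximal ergodic theorem \cite{Kr}: if $g\in L^1(\pi)$ and $M=\{\sup_{s\ge1}\sum_{t<s}P^tg>0\}$, then $\int_Mg\,\dd\pi\ge0$.
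\item A chain is ergodic if and only if all $P$-invariant functions in $L^2(\pi)$ are constant. In that case $s^{-1}\sum_{t<s}P^tg\to\int g\,\dd\pi$ in $L^2(\pi)$ for all $g\in L^2(\pi)$.
\end{enumerate}

\section{Data-driven regularization}\label{sec:reg}

\subsection{Removing the noise along the trajectory}
The least squares residual mixes the error of an estimate with the unknown noise level. We separate the two by one pass of online gradient descent. For given $n$, set $G_0=0\in\Gs$ and, for $0\le t<n$,
\begin{equation}\label{eq:labels}
V_t=\Pi G_t(X_t),\qquad
G_{t+1}=G_t+n^{-1/2}k(X_t,\cdot)\bigl(\varphi(X_{t+1})-V_t\bigr).
\end{equation}
We suppress the dependence of $V_t$ on $n$.

\begin{lemma}\label{lem:labels}
For every ergodic chain, $\frac1n\sum_{t<n}\norm{V_t-F_p(X_t)}_\Hs^2\to0$ almost surely.
\end{lemma}

\begin{proof}
Write $Y_t=\varphi(X_{t+1})$, $M_t=F_p(X_t)$ and $\eta=n^{-1/2}$. Fix $F\in\Gs$. The reproducing property gives
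\[
\norm{G_{t+1}-F}_\Gs^2\le\norm{G_t-F}_\Gs^2-2\eta\ip{G_t(X_t)-F(X_t)}{V_t-Y_t}+4\eta^2 .
\]
Since $Y_t$ lies in the unit ball, $\ip{G_t(X_t)-V_t}{V_t-Y_t}\ge0$. Summing over $t$, we obtain
\[
\frac1n\sum_{t<n}\ip{V_t-F(X_t)}{V_t-Y_t}\le\frac{\norm F_\Gs^2+4}{2\sqrt n}.
\]
Now decompose
\begin{align*}
\norm{V_t-M_t}^2={}&\ip{V_t-F(X_t)}{V_t-Y_t}\\
&+\ip{F(X_t)-M_t}{V_t-Y_t}+\ip{V_t-M_t}{Y_t-M_t}.
\end{align*}
The vector $V_t$ depends only on $X_0,\dots,X_t$. By the Markov property, the last terms are martingale differences bounded by $4$. By Azuma's inequality, their average exceeds $8\sqrt{(\log n)/n}$ with probability at most $n^{-2}$. The middle term is at most $2\norm{F(X_t)-M_t}$. The Borel--Cantelli lemma and Birkhoff's theorem thus give
\[
\limsup_n\frac1n\sum_{t<n}\norm{V_t-M_t}^2\le2\norm{F-F_p}_\pi\qquad\text{almost surely.}
\]
Let $F$ tend to $F_p$ along a sequence in $\Gs$.
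\end{proof}

\subsection{A discrepancy principle}
For $j\ge0$, define
\[
e_{n,j}^2=\frac1n\sum_{t<n}\norm{\widehat F_{n,2^{-j}}(X_t)-V_t}_\Hs^2 .
\]
Let $J_n(\delta)$ be the least $j\le n$ with $e_{n,j}\le\delta$, and let $J_n(\delta)=n$ if there is none. Our rule is
\[
\lambda_n=2^{-J_n(\delta)},\qquad \widehat F_n^{\,\delta}=\widehat F_{n,\lambda_n}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Put $e_j=\norm{F_{2^{-j}}-F_p}_\pi$. By \eqref{eq:fixed}, Lemma~\ref{lem:labels} and Birkhoff's theorem, almost surely both $e_{n,j}$ and $\norm{\widehat F_{n,2^{-j}}-F_p}_\pi$ tend to $e_j$ for every $j$. Choose $j_0$ with $e_{j_0}<\delta$. For large $n$ we have $J_n(\delta)\le j_0$ and $e_{n,J_n(\delta)}\le\delta$. Convergence is uniform over the finitely many $j\le j_0$, which proves the claim.

For each $n$, the reversed data $(X_n,\dots,X_0)$ form a stationary chain with transition operator $P^*$. We applied Azuma's inequality separately for each $n$, and Birkhoff averages do not depend on the order of summation. The proof therefore applies to $P^*$ as well.
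\end{proof}

We record that $J_n(\delta)$ is almost surely bounded in $n$.

\subsection{Letting the tolerance vanish}

\begin{proof}[Proof of Theorem~\ref{thm:iff}, (i)$\Rightarrow$(ii)]
For $l\ge1$, choose $\varepsilon_l>0$ such that $m\{\rho<\varepsilon_l\}\le4^{-l}/8$ for all $\rho\in\D$. Put
\[
\delta_l=2^{-l-1}\sqrt{\varepsilon_l},\qquad F_{n,l}=\Pi\widehat F_n^{\,\delta_l}.
\]
The projection $\Pi$ is a contraction that fixes $F_p(x)$, so
\[
\norm{F_{n,l}-F_p}_m^2\le4m\{\rho<\varepsilon_l\}+\varepsilon_l^{-1}\norm{\widehat F_n^{\,\delta_l}-F_p}_\pi^2 .
\]
By Theorem~\ref{thm:delta}, almost surely
\begin{equation}\label{eq:levels}
\text{for every $l$,}\qquad\norm{F_{n,l}-F_p}_m\le2^{-l}\quad\text{for all large $n$.}
\end{equation}
Let $I_n$ be the largest $i\le n$ such that
\[
\norm{F_{n,l+1}-F_{n,l}}_m\le2^{1-l}\qquad\text{for all }1\le l<i .
\]
This index is determined by the data, because $m$ is known. Fix $l$. By \eqref{eq:levels}, for large $n$ we have $I_n\ge l$ and
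\[
\norm{F_{n,I_n}-F_p}_m\le2^{-l}+\sum_{i\ge l}2^{1-i}=5\cdot2^{-l}.
\]
Hence $F_{n,I_n}\to F_p$ in $L^2(m;\Hs)$. The functions are uniformly bounded and $\pi\ll m$, so they also converge in $L^2(\pi;\Hs)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
If $\pi$ is known, take $m=\pi$ and $\delta_l=2^{-l-1}$. Then \eqref{eq:levels} holds without the projection $\Pi$, and the same selection rule applies.

In the second case, keep $\Pi$, restrict the indices to $i\le N_n$, and compute distances with the empirical measure $\widehat m$ of the iid sample. Conditionally on the trajectory, Hoeffding's inequality and a union bound give
\[
\max_{i,l\le N_n}\Bigl|\norm{F_{n,i}-F_{n,l}}_{\widehat m}-\norm{F_{n,i}-F_{n,l}}_\pi\Bigr|\to0
\]
in probability. Since $2^{-l}+2^{-l-1}<2^{1-l}$, for each fixed $l$ we have $I_n\ge l$ and $\norm{F_{n,I_n}-F_p}_\pi\le6\cdot2^{-l}$ with probability tending to one.
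\end{proof}

\section{Limits of nonparametric estimation}\label{sec:limits}

The idea of the lower bound is as follows. Consider a chain that rarely visits a set of large $m$-measure, and hardly moves when it starts there. A consistent estimator must eventually learn this. We construct an $m$-preserving system whose trajectories imitate that chain for a long time, although on most of the set it behaves quite differently.

We work on the Cantor space $\Ca=\{0,1\}^{\mathbb N}$ with uniform measure $m$ and digitwise addition $\oplus$. Two points have distance $2^{-\ell}$ if their longest common prefix has length $\ell$. In this section $f$ and $\widehat h_n$ are Borel functions with values in $[-1,1]$. We write $f_L$ for the conditional expectation of $f$ under $m$ given the first $L$ digits.

\subsection{Random relabelling}
An estimator is only measurable, so its risk need not depend continuously on the dynamics. We obtain continuity by averaging. Attach independent fair bits $b(w)$ to all finite binary words $w$, and define
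\[
(\sigma z)_\ell=z_\ell\oplus b(z_1\cdots z_{\ell-1}).
\]
Every value of $\sigma$ is a bijective $m$-preserving isometry of $\Ca$. For a process $Z=(Z_t)$ in $\Ca$, independent of $\sigma$, put
\[
q_n(Z)=\Ex\norm{\widehat h_n(\sigma Z_0,\dots,\sigma Z_n;\cdot)-f}_m^2,\qquad
v(Z)=\Ex|f(\sigma Z_1)-f(\sigma Z_0)|^2 .
\]
We call $Z$ \emph{non-repeating} if its values are almost surely distinct.

\begin{lemma}\label{lem:cont}
The functionals $q_n$ and $v$ are continuous at every non-repeating process, with respect to weak convergence of finite-dimensional distributions. Moreover, $q_n((Z_t\oplus\gamma)_t)=q_n(Z)$ for every random $\gamma\in\Ca$ independent of $(Z,\sigma)$.
\end{lemma}

\begin{proof}
Suppose that $z^0,\dots,z^r$ have distinct prefixes of length $L$. Condition on the bits $b(w)$ with $|w|<L$. The first $L$ digits of each $\sigma z^i$ are then determined by the prefix of $z^i$, and all remaining digits are independent and fair. Hence, for bounded Borel $\Phi$, the function $\Ex\Phi(\sigma z^0,\dots,\sigma z^r)$ is locally constant on the open set of tuples with distinct entries.

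Now $v(Z)$ is the expectation of such a function at $(Z_0,Z_1)$. Likewise $q_n(Z)$ is the expectation of such a function at $(Z_0,\dots,Z_n,U)$, with an independent $U\sim m$. The portmanteau theorem proves continuity. The last claim holds because, for fixed $\gamma$, the random map $z\mapsto\sigma(z\oplus\gamma)$ has the same law as $\sigma$.
\end{proof}

Write $z=(x,y)$, where $x$ is the prefix of length $L$ and $y\in\Ca$ is the remainder. For a positive density $\rho$, define $\pi_L(\dd z)=\rho(y)\,m(\dd z)$.

\begin{lemma}\label{lem:decoy}
Given $\rho$ and $\eta>0$, the following holds for all sufficiently large $L$. Let $\kappa$ be any Markov kernel preserving $\pi_L$, and let $Z$ be a process. Suppose that, for every value of $\sigma$,
\[
\widehat h_n(\sigma Z_0,\dots,\sigma Z_n;\sigma\,\cdot)\longrightarrow\int f(\sigma z')\,\kappa(\cdot,\dd z')
\]
in $L^2(\pi_L)$, in probability. Then, with $U\sim m$ and $U'\sim\kappa(U,\cdot)$ independent of $\sigma$,
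\[
\limsup_nq_n(Z)\le\Ex|f_L(\sigma U')-f_L(\sigma U)|^2+\eta .
\]
\end{lemma}

\begin{proof}
All functions are bounded and $m\ll\pi_L$, so the assumed convergence also holds in $L^2(m)$. Dominated convergence and Jensen's inequality give
\[
\limsup_nq_n(Z)\le\Ex|f(\sigma U')-f(\sigma U)|^2 .
\]
Replacing $f$ by $f_L$ changes the right side by at most $4\Ex u(U)+4\Ex u(U')$, where $u=|f-f_L|\circ\sigma$. For every $\sigma$ we have $0\le u\le2$ and $\int u\,\dd m=\norm{f-f_L}_{L^1(m)}$, which tends to zero with $L$. By invariance of $\pi_L$, for all $\varepsilon,R>0$,
\[
\Ex u(U')\le2m\{\rho<\varepsilon\}+\frac1\varepsilon\Bigl(2\int_{\rho>R}\rho\,\dd m+R\norm{f-f_L}_{L^1(m)}\Bigr).
\]
Choose first $\varepsilon$ small, then $R$ large, then $L$ large. These choices do not depend on $\kappa$ or $Z$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
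By (E1), we may transport $f$, the estimator and $\D$ to $(\Ca,m)$. For an automorphism $T$ of $(\Ca,m)$, write $q_n(T)$ and $v(T)$ for the values at its stationary trajectory. By (E2), the finite-dimensional distributions of this trajectory depend continuously on $T$. The trajectory is non-repeating if $T$ is ergodic.

\emph{Step 1: Reduction.} We show below that, for every $N\ge1$, the set
\[
\mathcal O_N=\{T:\ q_n(T)<(1-a)v(T)+1/N\text{ for some }n\ge N\}
\]
has dense interior. By (E2) and Baire's theorem, some ergodic $T$ then satisfies $\liminf_nq_n(T)\le(1-a)v(T)$. Both $q_n$ and $v$ are averages over $\sigma$. By Fatou's lemma, there is a value of $\sigma$ for which the ergodic automorphism $\sigma T\sigma^{-1}$ satisfies \eqref{eq:lower}.

\emph{Step 2: Parameters.} We metrize convergence in measure by the mean distance between $Sz$ and $Tz$. Let $\mathcal O$ be a nonempty open set, let $T_0\in\mathcal O$ be ergodic, and put $\eta=1/(10N)$. By Lemma~\ref{lem:cont}, there is $\delta\in(0,1)$ such that the ball of radius $3\delta$ around $T_0$ lies in $\mathcal O$ and $|v-v(T_0)|<\eta$ on this ball.

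Choose $\rho\in\D$ such that $A=\{\rho<\delta\}$ has measure $\alpha=m(A)>\max(0,a-\eta)$. Then
\[
0<\int_A\rho\,\dd m<\delta .
\]
Use (E2) to choose a cyclic permutation $\tau$ of the prefixes of length $L$ within distance $\delta$ of $T_0$. We take $L$ so large that Lemma~\ref{lem:decoy} applies, $2^{-L}<\delta$, and $8\norm{f-f_L}_{L^1(m)}<\eta$.

\emph{Step 3: A chain that the estimator must learn.} Let the $y_t$ be iid with density $\rho$, and let
\begin{equation}\label{eq:rule}
x_{t+1}=\begin{cases}x_t,&y_t\in A,\\ \tau x_t,&y_t\notin A.\end{cases}
\end{equation}
The chain $(x_t,y_t)$ preserves $\pi_L$ and is non-repeating. It is uniformly ergodic, since $x_t$ is a lazy walk on a finite cycle. In case (U), let $Z$ be this chain.

In case (A), consider the shift on its two-sided path space, which is an ergodic automorphism of a nonatomic space. By (E1), identify the path space with $(\Ca,\pi_L)$ in such a way that $x_0$ becomes $x$ and $\{y_0\in A\}$ becomes $\{y\in A\}$. Let $Z$ be the trajectory of the resulting automorphism. It is non-repeating and still satisfies \eqref{eq:rule}.

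For every $\sigma$, the invariant density of $\sigma Z$ has the same distribution as $\rho$. Thus $\sigma Z$ lies in the class for which $\widehat P_n$ is consistent. We apply Lemma~\ref{lem:decoy} with $\kappa$ the kernel of $Z$. Under $m$, the event $\{y\in A\}$ is independent of $x$. Also, $f_L\circ\sigma$ depends only on $x$. Therefore
\[
\limsup_nq_n(Z)\le(1-\alpha)\Ex|f_L(\sigma\tau U)-f_L(\sigma U)|^2+\eta\le(1-\alpha)v(\tau)+2\eta .
\]
Fix $n\ge N$ with $q_n(Z)<(1-\alpha)v(\tau)+3\eta$.

\emph{Step 4: An $m$-preserving imitation.} Write $Z_t=(x_t,y_t)$ and put $\overline Z_t=(x_t,y_t\oplus\gamma)$, with one independent $\gamma\sim m$ used for all $t$. This process is stationary and non-repeating, and its marginal is $m$. By Lemma~\ref{lem:cont}, $q_n(\overline Z)=q_n(Z)$.

For $L'\ge L$, use (E1) to identify the two-sided path space of $\overline Z$ with $(\Ca,m)$, so that the first $L'$ digits are those of $\overline Z_0$. The shift becomes an automorphism $S_{L'}$ with non-repeating trajectories. The first $L'$ digits along these trajectories have the same law as those of $\overline Z$. Hence $q_n(S_{L'})\to q_n(Z)$ as $L'\to\infty$.

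By \eqref{eq:rule}, the first $L$ digits of $S_{L'}z$ and $\tau z$ agree outside a set of measure less than $\delta$. So $S_{L'}$ lies within $3\delta$ of $T_0$. Since $v\le4$, for large $L'$ we get
\[
q_n(S_{L'})<(1-\alpha)v(\tau)+3\eta\le(1-a)v(S_{L'})+9\eta .
\]
By Lemma~\ref{lem:cont}, $S_{L'}\in\mathcal O$ is an interior point of $\mathcal O_N$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:iff}]
Clearly (ii) implies (iii). Suppose that (iii) holds and $a(\D)>0$. By Assumption~\ref{a:universal}, some $f$ in the unit ball of $\Hs$ is not $m$-a.e.\ constant. Take $T$ from Theorem~\ref{thm:lower}. Since $1\in\D$, the estimator is consistent for $T$, so
\[
\Ex\norm{\widehat h_n-f}_m^2\to\norm{f\circ T-f}_m^2 .
\]
The limit is positive by ergodicity. This contradicts \eqref{eq:lower}.
\end{proof}

\section{Feller chains and the Perron--Frobenius operator}\label{sec:feller}

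\subsection{Local averaging}
Enumerate the open balls with rational radii and centres in a countable dense set as $B_1,B_2,\dots$, with radii $r_j$. Call $B_j$ \emph{full} at time $n$ if $X_0,\dots,X_{n-1}$ visit it at least $j^2$ times. Only finitely many balls are full.

Given $x$, select a full ball $B_j\ni x$ of least radius, breaking ties by index. Let $\widetilde F_n(x)$ be the mean of $\varphi(X_{t+1})$ over the first $j^2$ visit times $t$ of this ball. If no full ball contains $x$, put $\widetilde F_n(x)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:feller}(a)]
Let $\Xi_j$ be $j^{-2}$ times the sum of $\varphi(X_{t+1})-F_p(X_t)$ over the first $j^2$ visits to $B_j$, as far as they occur. Orthogonality of martingale differences gives $\Ex\norm{\Xi_j}^2\le j^{-2}$. Hence $\sum_jj^{1/2}\norm{\Xi_j}^2<\infty$ almost surely. So there is a finite random $c_1$ such that, whenever $B_j$ is selected at $x$,
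\begin{equation}\label{eq:local}
\norm{\widetilde F_n(x)-F_p(x)}\le c_1j^{-1/4}+\sup_{x'\in B_j}\norm{F_p(x')-F_p(x)}.
\end{equation}
Almost surely, every ball that meets $\operatorname{supp}\pi$ eventually becomes full. For $x\in\operatorname{supp}\pi$, the selected radius thus tends to zero, and the selected index tends to infinity. The function $F_p$ is continuous, because $p$ is Feller and $k$ is bounded and continuous. So $\widetilde F_n\to F_p$ on $\operatorname{supp}\pi$, and dominated convergence finishes the proof.
\end{proof}

\subsection{Continuity does not suffice for the adjoint}

\begin{proof}[Proof of Theorem~\ref{thm:feller}(b)]
An uncountable Polish space contains a homeomorphic copy of $\Ca$. By Dugundji's extension theorem \cite{Du}, every Feller kernel on $\Ca$ extends to a Feller kernel on $E$ that jumps into $\Ca$. It therefore suffices to consider chains on $\Ca$. Suppose that a weakly consistent estimator of $P^*$ exists. Choose $f$ in the unit ball of $\Hs$, not $m$-a.e.\ constant, and let $\widehat h_n$ be the truncated estimate of $P^*f$.

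Let $\mathcal K$ be the set of Feller kernels on $\Ca$ that preserve $m$. It is complete in the metric $\sup_zW_1(p(z,\cdot),p'(z,\cdot))$, where $W_1$ is the Wasserstein distance. Convergence in $\mathcal K$ implies uniform convergence of $Pg$ for continuous $g$, and hence convergence of finite-dimensional distributions. By (E4), ergodicity means that
\[
\inf_s\Bigl\lVert s^{-1}\sum_{t<s}P^tg-\int g\,\dd m\Bigr\rVert_m=0
\]
for all $g$ in a countable dense subset of $C(\Ca)$. This is a $G_\delta$ condition. It holds for $(1-\varepsilon)p+\varepsilon m$, so the ergodic kernels are dense.

We show that $\{p:q_n(p)<1/N\text{ for some }n\ge N\}$ has dense interior for every $N$. As in Step 1 above, this yields an ergodic Feller chain with invariant distribution $m$ and $\liminf_n\Ex\norm{\widehat h_n-f}_m^2=0$. Consistency forces $P^*f=f$. Then $\Ex|f(X_1)-f(X_0)|^2=0$, which contradicts ergodicity.

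Fix $p\in\mathcal K$ and a small $\delta=2^{-r}$. Define $\psi\colon\{0,1\}^r\times\{0,1\}^r\to\{0,1\}^r$ by $\psi(u,u')=u$ if $u'=0$, and $\psi(u,u')=0$ otherwise. For uniform $\xi$, the word $\psi(\xi)$ takes every value with positive probability. It is nonzero with probability less than $\delta$. Let $K_L$ be the one-step transition matrix of the first $L$ digits under $p$, started from $m$. Put
\[
K(x,x')=(1-\delta)K_L(x,x')+\delta2^{-L}.
\]
This matrix is positive and doubly stochastic.

Write points as $(x,y,w)$, where $x$ has $L$ digits and $y$ has $r$ digits. Define a chain $Z$ as follows. At each step, draw $w$ and $\xi$ afresh and uniformly, and set $y=\psi(\xi)$. Keep $x$ if this new $y$ is nonzero, and move $x$ by $K$ otherwise. The chain is Feller, uniformly ergodic and non-repeating. Its invariant distribution is $\pi_L$, for a positive density $\rho$ depending only on $r$.

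The reversed kernel keeps $x$ whenever $y\ne0$, an event of $m$-measure $1-\delta$. Apply Lemma~\ref{lem:decoy} to the reversed kernel with $\eta=\delta$. For large $L$, it gives an $n\ge N$ with $q_n(Z)<6\delta$.

Now write points as $(x,y,w,\xi,w')$, where $w$ has $L'$ digits and $\xi$ has $2r$ digits. Define a kernel $p_{L'}$ by drawing $w,\xi,w'$ afresh and setting
\[
y_{\rm new}=y\oplus\psi(\xi)\oplus\psi(\xi_{\rm new}).
\]
Keep $x$ if $\psi(\xi_{\rm new})\ne0$, and move it by $K$ otherwise. This kernel is locally constant, and its chain is non-repeating. It preserves $m$, because given $\xi$ and $\xi_{\rm new}$ the transition of $(x,y)$ is doubly stochastic. The word $\gamma=y\oplus\psi(\xi)$ is conserved, and it is independent of $(x_t,w_t,\xi_t)_t$. Hence the first $L+r+L'$ digits have the law of those of $Z$, with an independent $\gamma$ added to the block $y$. Lemma~\ref{lem:cont} gives $q_n(p_{L'})<6\delta$ for large $L'$, and the inequality persists in a neighbourhood of $p_{L'}$.

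Finally, from any starting point, the law of the new prefix $x$ is within $2\delta$ of $K_L(x,\cdot)$ in total variation. By uniform continuity of $p$, the distance from $p_{L'}$ to $p$ is at most $3\delta$ once $L$ is large, whatever $L'$ is. Since $\delta$ can be arbitrarily small, the proof is complete.
\end{proof}

\subsection{A prescribed modulus suffices}
In Section~\ref{sec:reg} we used $m$ to check that successive corrections are small. Here we use the forward dynamics instead. By Hopf's theorem, the points from which a correction has a small forward average contribute little to its integral, whatever the invariant measure is.

\begin{proof}[Proof of Theorem~\ref{thm:feller}(c)]
Let $S=\operatorname{supp}\pi$. Since $\Hs$ is dense in $C(E)$, condition \eqref{eq:modulus} implies that $p$ is Feller. The function $p(\cdot,E\setminus S)$ is lower semicontinuous and vanishes $\pi$-a.e. Hence $p(x,S)=1$ for all $x\in S$.

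Put $w_n(x)=\omega(2r_j)+j^{-1/4}$ if $B_j$ is selected at $x$, and $w_n(x)=1$ if no ball is selected. By \eqref{eq:local}, there is almost surely a finite $c_0$ with
\begin{equation}\label{eq:band}
\norm{\widetilde F_n(x)-F_p(x)}\le c_0w_n(x)\qquad\text{for all $n$ and $x$.}
\end{equation}
Moreover, for each $\eta>0$ there is a fixed open neighbourhood of $S$ on which $w_n\le\eta$ for all large $n$. To see this, cover $S$ by finitely many sufficiently small balls that meet $S$, and wait until they are full.

\emph{Step 1: The estimator.} Let $F^*$ be the conditional mean embedding of the reversed chain. Let $F_{n,l}=\Pi\widehat F_n^{\,\delta}$ with $\delta=2^{-l}$, computed from the reversed data. Define the continuous function
\[
g_{n,l}(x)=2^{1-l}-\norm{F_{n,l+1}(x)-F_{n,l}(x)}_\Hs .
\]
Fix a countable dense set $\Hs_0\subset\Hs$. An \emph{$(n,l)$-certificate} is a finite sequence $h_1,\dots,h_s\in\Hs_0$ such that, with $h_0=0$,
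\begin{equation}\label{eq:cert}
h_i\le g_{n,l}+\max\Bigl\{\min_Eh_{i-1},\ \ip{h_{i-1}}{\widetilde F_n(\cdot)}-l\norm{h_{i-1}}_\Hs w_n\Bigr\}
\end{equation}
on $E$, for $1\le i\le s$. Let $M_{n,l}$ be the union of the sets $\{h_s>0\}$ over all certificates. Our estimate is $\Pi F_n^*$, where
\[
F_n^*=F_{n,1}+\sum_{l=1}^n\mathbf 1_{M_{n,l}}\,(F_{n,l+1}-F_{n,l}).
\]
It is measurable. Indeed, there are countably many candidate sequences, and both sides of \eqref{eq:cert} are continuous on each cell of the partition generated by $B_1,\dots,B_n$. So \eqref{eq:cert} can be checked on a fixed countable set.

\emph{Step 2: Certified corrections are small.} Let $l\ge c_0$. By \eqref{eq:band}, a certificate satisfies $h_i\le g_{n,l}+Ph_{i-1}$, and so $h_s\le\sum_{t<s}P^tg_{n,l}$. Thus $M_{n,l}$ is contained in the set $M$ of (E3) for $g=g_{n,l}$. It follows that, for every $n$,
\begin{equation}\label{eq:sound}
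\int_{M_{n,l}}\norm{F_{n,l+1}-F_{n,l}}_\Hs\,\dd\pi\le2^{1-l}.
\end{equation}

\emph{Step 3: For fixed $l$, we have $\pi(M_{n,l})\to1$.} The indices $J_n(2^{-l})$ and $J_n(2^{-l-1})$ are bounded. It suffices to consider a subsequence along which both are constant. By \eqref{eq:fixed} and Theorem~\ref{thm:delta}, the functions $g_{n,l}$ then converge uniformly to some $g$ with $\int g\,\dd\pi\ge2^{-l-1}$. Fix $\eta>0$ with $3\eta<2^{-l-1}$.

We construct $h_1,h_2,\dots$, independent of $n$, such that each inequality \eqref{eq:cert} holds for all large $n$, and
\begin{equation}\label{eq:induction}
h_i\ge\sum_{t<i}P^tg-3i\eta\qquad\text{on }S.
\end{equation}
Suppose that $h_{i-1}$ is given. Choose an open set $W\supset S$ on which $(l+c_0)\norm{h_{i-1}}_\Hs w_n\le\eta$ for large $n$. For large $n$, the right side of \eqref{eq:cert} is at least
\[
u:=g+Ph_{i-1}-2\eta\quad\text{on }W,\qquad b:=\min g+\min h_{i-1}-\eta\quad\text{on }E.
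\]
By Urysohn's lemma, there is a continuous $u'\le u$ with $u'=u$ on $S$ and $u'\le b$ outside $W$. Choose $h_i\in\Hs_0$ with $u'-\eta\le h_i\le u'$. Then \eqref{eq:cert} holds for large $n$. Inequality \eqref{eq:induction} follows because $p(x,S)=1$ on $S$.

Consequently, for every $s$,
\[
\liminf_n\pi(M_{n,l})\ge\pi\Bigl\{s^{-1}\sum_{t<s}P^tg>3\eta\Bigr\}.
\]
By (E4), the right side tends to one as $s\to\infty$.

\emph{Step 4: Conclusion.} For integers $n\ge l_0\ge\max(1,c_0)$, inequality \eqref{eq:sound} gives
\[
\int\norm{F_n^*-F^*}_\Hs\,\dd\pi\le\norm{F_{n,l_0}-F^*}_\pi+2\sum_{l<l_0}\pi(E\setminus M_{n,l})+\sum_{l\ge l_0}2^{1-l}.
\]
The upper limit in $n$ is at most $5\cdot2^{-l_0}$, and $l_0$ can be arbitrarily large. Hence $\Pi F_n^*\to F^*$ in $L^1(\pi;\Hs)$ almost surely. By boundedness, the convergence also holds in $L^2(\pi;\Hs)$.
\end{proof}

\section{Application: kernel-based extended dynamic mode decomposition}\label{sec:edmd}

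Regularized kernel EDMD computes the eigenpairs of $\widehat A_{n,\lambda}$ \cite{MK}. Theorem~\ref{thm:delta} lets the user specify the asymptotic accuracy of this operator in place of $\lambda$. The rule needs no mixing time and no source condition.

The vectors $V_t$ from \eqref{eq:labels} also give a way to check a candidate eigenpair $(\zeta,f)$. The usual residual $\frac1n\sum_t|f(X_{t+1})-\zeta f(X_t)|^2$ converges to $\norm{Pf-\zeta f}_\pi^2$ plus a conditional variance. In \cite{CLRT}, the two terms are separated by using several independent successors of each state. One trajectory is enough.

\begin{corollary}[Residuals without repeated sampling]
For every ergodic chain, almost surely,
\[
\frac1n\sum_{t<n}\bigl|\ip f{V_t}-\zeta f(X_t)\bigr|^2\longrightarrow\norm{Pf-\zeta f}_\pi^2 .
\]
The convergence is uniform for $\zeta$ in bounded subsets of $\mathbb C$ and $f$ in bounded subsets of the complexification of $\Hs$.
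\end{corollary}

\begin{proof}
Put $W_t=(V_t,\varphi(X_t))$ and $W=(F_p(X_0),\varphi(X_0))$, as elements of $\Hs\oplus\Hs$. By Lemma~\ref{lem:labels} and Birkhoff's theorem, $\frac1n\sum_tW_t\otimes W_t\to\Ex[W\otimes W]$ in Hilbert--Schmidt norm. Evaluate the associated quadratic forms at $(f,-\zeta f)$.
\end{proof}

\section{Outlook}\label{sec:outlook}

Under ergodicity alone, the approximation theorem of \cite{MK} can be realized from data at every positive tolerance. Convergence to $P$ itself requires further information.

Three questions remain outside our results.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:iff} concerns rearrangement-invariant families. We do not know a characterization for arbitrary sets of invariant distributions.
\item The estimator in Theorem~\ref{thm:feller}(c) searches over countably many certificates and is not a practical algorithm. We do not know whether a choice of the Tikhonov parameter alone can replace it.
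\item Convergence from $\Hs$ to $L^2(\pi)$ does not by itself imply convergence of eigenvalues, and we make no such claim.
\end{enumerate}

\end{document}
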